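# Relevant changes in high-dimensional non-stationary time series: minimax theory for the mass excess

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mass excess of a trend $\mu:[0,1]\to\mathbb R^m$ is the length of time during which $\|\mu(t)-\mu(0)\|$ exceeds a level $c>0$. We determine how well it can be tested and estimated from $n$ observations when $\mu$ lies in a known Hölder ball of smoothness $\beta$, with radius large compared with $c$. Let $d=o(n^2)$ be the effective dimension of the noise and $\gamma=\beta/(2\beta+1)$. The minimax separation in the level is of order
$$(\log n/n)^{\gamma}+(d/n^2)^{\gamma}\log(n^2/d).$$
The univariate rate therefore persists exactly up to dimensions of order $n/(\log n)^{1+1/\beta}$, far more than the number of observations in a smoothing window. For dimensions of smaller order we also find the exact separation constant, if $\beta\le1$ or $\beta>2$. We further obtain the minimax estimation rate at critical roots of every order. The upper bounds hold for non-stationary sub-Gaussian errors with geometrically decaying dependence, polynomially bounded total variance and known $d$. The lower bounds hold for independent Gaussian errors with any given covariance matrix.

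## 1. Introduction

Classical change point tests ask whether the mean of a time series is exactly constant. In long records it rarely is, and Dette and Wied (2016) proposed to test instead whether a change is large enough to matter. For gradual changes, Dette and Wu (2019) added the requirement that it lasts long enough. In the model
$$X_i=\mu(i/n)+\varepsilon_i\in\mathbb R^m,\qquad i=1,\dots,n, \tag{1.1}$$
they defined the *mass excess*
$$T_c=\lambda\{t\in[0,1]:\|\mu(t)-\mu(0)\|>c\},$$
where $\lambda$ is Lebesgue measure and $\|\cdot\|$ the Euclidean norm. Their hypotheses are
$$H_0:T_c\le\Delta\qquad\text{versus}\qquad H_1:T_c>\Delta. \tag{1.2}$$
They studied a kernel estimator for $m=1$ and a fixed trend with finitely many *critical roots*, that is, solutions of $\|\mu(t)-\mu(0)\|=c$. Their Section 7.1 outlines an extension to fixed $m$.

This leaves open how small a relevant change can be and still be detected, and how the answer depends on the number of series. The second question matters because a deviation that is spread over many sensors or grid cells may be invisible in each of them.

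A first calculation is discouraging. Suppose the noise is white and $\hat\mu$ is a smoother with bandwidth $b$. Then $\|\hat\mu(t)-\hat\mu(0)\|^2$ has a bias of order $m/(nb)$. Removing the diagonal terms, as in Bai and Saranadasa (1996) and Chen and Qin (2010), leaves a random error of order $\sqrt m/(nb)$. This exceeds the univariate error as soon as $m$ exceeds the local sample size $nb\asymp n^{2\beta/(2\beta+1)}$.

We show that this barrier is a consequence of smoothing locally. Let $d$ be the effective dimension defined in Section 2, which equals $m$ for white noise, and put
$$\gamma=\frac{\beta}{2\beta+1},\qquad \Lambda=\log\frac{n^2}{d},\qquad d_n^*=\frac{n}{(\log n)^{1+1/\beta}},$$
$$r_n=n^{-\gamma}+\Lambda^{1-\gamma}\Big(\frac d{n^2}\Big)^{\gamma},\qquad \rho_n=\Lambda^\gamma r_n\asymp\Big(\frac{\log n}n\Big)^\gamma+\Lambda\Big(\frac d{n^2}\Big)^\gamma. \tag{1.3}$$
Our results concern a known Hölder ball whose radius is large compared with $c$. The upper bounds are for the dependent sub-Gaussian errors of Assumption 2.1, and the lower bounds are for independent Gaussian errors.

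1. If $d=o(n^2)$, the minimax separation $\rho$ between $T_c\le\Delta$ and $T_{c+\rho}>\Delta$ is of order $\rho_n$. No condition on the critical roots is needed. If $d\gtrsim n^2$, no test is uniformly consistent for small fixed $\rho$.
2. If $d=o(n^2)$, the minimax risk for estimating $T_c$ at roots of order $v$ is of order $r_n^{1/(v+1)}$. One estimator attains this rate for all $v$.
3. If $d=o(d_n^*)$, and $\beta\le1$ or $\beta>2$, the separation has an exact constant that does not depend on the dimension. The optimal test uses a known bound on the long-run variance. The smoothness $\beta=3$ in the basic assumption of Dette and Wu is covered.

Both rates change regime at $d\asymp d_n^*$. The estimator that attains them pairs fine-scale information from one part of the sample with coarse-scale information from another. The lower bound hides a change in the angles between components of the trend at complementary scales. The logarithm in the second term of $\rho_n$ counts these pairs of scales.

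Several lines of work are close to ours. Bücher, Dette and Heinrichs (2021), Bastian and Dette (2025) and Heinrichs (2026) test the maximal deviation of a univariate trend, which corresponds to $\Delta=0$. Bastian and Dette (2024) do so for functional data in the supremum norm. In high dimension, Quanz and Dette (2025) test the relevance of an abrupt change, and Liu, Gao and Samworth (2021) give minimax rates for detecting one. We are not aware of a minimax theory for relevant gradual changes in growing dimension.

Our methods also have predecessors. The truncation in our estimator is the hyperbolic cross construction of Smolyak (1963). Such truncations were used for mixed smoothness by Neumann and von Sachs (1997), for second moments of random fields by Schwab and Todor (2003), and for higher order U-statistics by Robins et al. (2008). The random directions in our lower bounds are those of Laurent, Loubes and Marteau (2012). Exact constants for the supremum norm are due to Korostelev (1993), Donoho (1994), Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001), and we use their extremal kernel. For $\Delta>0$, a test must control both spurious and missed excursions. We do this with two thresholds, an idea known as hysteresis in edge detection (Canny, 1986). The resulting exact constant for (1.2) appears to be new even for $m=1$.

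Section 2 states the assumptions and defines the estimator. Section 3 gives the rates and Section 4 the exact constants. Section 5 discusses scope and limitations, and Section 6 contains the proofs.

## 2. Estimation and basic assumptions

### 2.1 Trends and errors

Fix $\beta,L,c>0$ and $\Delta\in[0,1)$. The dimension $m$ may depend on $n$. Let $p=\lceil\beta\rceil-1$ and
$$[f]_\beta=\sup_{s\ne t}\frac{\|f^{(p)}(s)-f^{(p)}(t)\|}{|s-t|^{\beta-p}}.$$
The class $\mathcal H(L)$ consists of all $\mu:[0,1]\to\mathbb R^m$ with $[\mu]_\beta\le L$ and $\sup_t\|\mu^{(q)}(t)\|\le L$ for $1\le q\le p$. We write
$$\nu(t)=\mu(t)-\mu(0),\qquad D(t)=\|\nu(t)\|,\qquad g(t)=D(t)^2 .$$
On $\mathcal H(L)$ we have $\|\nu(s)-\nu(t)\|\le L|s-t|^{\beta\wedge1}$, and $[g]_\beta$ is bounded.

We measure dependence as in Wu (2005), using the sub-Gaussian norm $\|Y\|_{\rm sg}=\inf\{a>0:\mathbb Ee^{Y^2/a^2}\le2\}$.

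**Assumption 2.1.** The errors $\varepsilon_i=G_{i,n}(\eta_i,\eta_{i-1},\dots)$ are centered functions of i.i.d. random elements $\eta_i$. Let $\varepsilon_i^{[k]}$ be obtained by replacing $\eta_{i-k}$ with an independent copy. There are constants $K<\infty$ and $\chi\in(0,1)$, and a positive semidefinite matrix $\Sigma=\Sigma_n$ with largest eigenvalue $1$ and $\operatorname{tr}\Sigma\le n^K$, such that
$$\|\langle x,\varepsilon_i-\varepsilon_i^{[k]}\rangle\|_{\rm sg}\le K\chi^k\|\Sigma^{1/2}x\|\qquad\text{for all }i,\ k\ge0,\ x\in\mathbb R^m. \tag{2.1}$$

The filters may be nonlinear and may vary arbitrarily with $i$. The coordinates need not be independent. The *effective dimension* is
$$d=\operatorname{tr}(\Sigma^2)\in[1,m].$$

By the *Gaussian model* we mean (1.1) with independent $\mathcal N(0,\sigma^2\Sigma)$ errors, where $\sigma>0$ is fixed and $\Sigma$ is any known matrix with largest eigenvalue $1$. It satisfies Assumption 2.1 if $\operatorname{tr}\Sigma$ grows at most polynomially. Constants below never depend on $n$, $m$, $\Sigma$ or $\mu$, and inequalities are asserted for large $n$.

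### 2.2 A hyperbolic cross estimator

Assume $d=o(n^2)$, so that $\Lambda\to\infty$. Let $\ell=\lceil\log^2n\rceil$. Cut $\{1,\dots,n\}$ into blocks of $\ell^2$ consecutive indices, separated by gaps of $\ell$ indices, and discard an incomplete last block. Assign the blocks alternately to two sets $A$ and $B$.

We use a parameter $z$, with $z=1$ for estimation and $z=\Lambda$ for testing. Put
$$H=\Big(\frac{zd}{\Lambda n^2}\Big)^{\frac1{2\beta+1}},\quad h=\max\Big\{H,\Big(\frac zn\Big)^{\frac1{2\beta+1}}\Big\},\quad J=\lceil\log_2H^{-1}\rceil,\quad I=\lfloor\log_2h^{-1}\rfloor. \tag{2.2}$$
Then $I\le J$ and $J\asymp\Lambda$.

For $0\le j\le I$, fit a polynomial of degree $p$ by least squares to the $X_i$ with $i\in A$ and $|i/n-t|\le2^{-j}$. Denote its value at $t$ by $\hat\mu_j^A(t)=\sum_{i\in A}w^A_{j,i}(t)X_i$. The set $A$ has asymptotic density $1/2$ at these scales, so the normalized design matrices are uniformly invertible. Hence the weights have the following property, which is all that Proposition 2.1 uses.

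**(W)** They reproduce polynomials of degree $p$, vanish for $|i/n-t|>C2^{-j}$, and are bounded by $C2^j/n$ in absolute value.

Define
$$S_j^A(t)=\hat\mu_j^A(t)-\hat\mu_j^A(0),\qquad S_{-1}^A=0,\qquad U_j^A=S_j^A-S_{j-1}^A,$$
and likewise for $B$. Our estimator of $g$ is
$$\hat g(t)=\sum_{0\le j,k\le I,\ j+k\le J}\langle U_j^A(t),U_k^B(t)\rangle. \tag{2.3}$$
We compute it at the *knots* $i/N$, $1\le i\le N=\lceil Jh^{-(\beta\vee1)}\rceil$, and extend it as a constant on each cell $((i-1)/N,i/N]$. On a cell, $D$ and $g$ vary by $o(h^\beta)$.

Without the restriction $j+k\le J$, the sum would be the usual product $\langle S_I^A,S_I^B\rangle$. The term $(j,k)$ carries a signal of size at most $C2^{-(j+k)\beta}$ and a quadratic noise of order $2^{(j+k)/2}\sqrt d/n$. Both depend only on $j+k$, which explains the truncation.

**Proposition 2.1.** *Let Assumption 2.1 hold and $d=o(n^2)$. There are events $\mathcal A_n$ of probability $1-O(1/n)$ such that, for all $\mu\in\mathcal H(L)$, $t\in(0,1]$ and $y\ge1$,*
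$$\mathbb P\big(|\hat g(t)-g(t)|>Cy\,z^\gamma r_n,\ \mathcal A_n\big)\le4e^{-yz}. \tag{2.4}$$
*For $z=\Lambda$ there is a constant $C_0$ such that $\sup_t|\hat g(t)-g(t)|\le C_0\rho_n$ with probability tending to one, uniformly on $\mathcal H(L)$.*

## 3. Optimal rates in arbitrary dimension

In the Gaussian model, define the minimax testing risk
$$R_n(\rho)=\inf_\varphi\Big\{\sup_{\mu\in\mathcal H(L):\,T_c\le\Delta}\mathbb E_\mu\varphi+\sup_{\mu\in\mathcal H(L):\,T_{c+\rho}>\Delta}\mathbb E_\mu(1-\varphi)\Big\},$$
where the infimum is over all tests. The lower bounds assume $L\ge L_0c$ for a constant $L_0=L_0(\beta,\Delta)$. Some condition of this kind is needed, because the alternative is empty when $L/c$ is small.

**Theorem 3.1.**

*(a) Let Assumption 2.1 hold, $d=o(n^2)$ and $z=\Lambda$. Then $\check T=\lambda\{t:\hat g(t)>c^2+C_0\rho_n\}$ satisfies*
$$\inf_{\mu\in\mathcal H(L)}\mathbb P\big(T_{c+C_0\rho_n/c}\le\check T\le T_c\big)\to1.$$
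*Thus both error probabilities of the test that rejects when $\check T>\Delta$ tend to zero uniformly at separation $C_0\rho_n/c$.*

*(b) In the Gaussian model with $L\ge L_0c$ and $d=o(n^2)$, there is a constant $C$ such that $R_n(\rho_n/C)\to1$.*

*(c) In the Gaussian model with $L\ge L_0c$ and $\liminf d/n^2>0$, we have $\liminf R_n(\rho)>0$ for each fixed $\rho\in(0,c)$.*

Estimation of $T_c$ at a given rate requires a condition on the roots. For an integer $v\ge0$, let $\mathcal H_v$ be the set of all $\mu\in\mathcal H(L)$ with
$$\lambda\{t:|D(t)-c|\le x\}\le C_v\,x^{1/(v+1)}\qquad\text{for all }x>0. \tag{3.1}$$
This holds for some $C_v$ if there are finitely many critical roots, each of order at most $v$ in the sense of Dette and Wu. A root has order $v$ if the first non-vanishing derivative of $D$ there is the $(v+1)$st.

**Theorem 3.2.** *Let $d=o(n^2)$.*

*(a) Under Assumption 2.1 and with $z=1$, the estimator $\hat T_c=\lambda\{t:\hat g(t)>c^2\}$ satisfies, for every $v$,*
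$$\sup_{\mu\in\mathcal H_v}\mathbb E|\hat T_c-T_c|\le Cr_n^{1/(v+1)}.$$

*(b) Consider the Gaussian model. Let $L/c$ be large enough in terms of $(\beta,v)$, and $C_v$ large enough in terms of $(c,v)$. Then every estimator $\tilde T$ satisfies*
$$\sup_{\mu\in\mathcal H_v}\mathbb E|\tilde T-T_c|\ge C^{-1}r_n^{1/(v+1)}.$$

Although $g(t)$ depends only on $\mu(t)$ and $\mu(0)$, the estimator (2.3) uses observations from the whole time axis. The next result shows the cost of not doing so.

**Proposition 3.1.** *In the Gaussian model let $1/n\le b\le1/4$ and $d\ge nb$. Any estimator of $g(1)$ that uses only the observations with $i/n\in[0,b]\cup[1-b,1]$ has maximal expected absolute error over $\mathcal H(L)$ at least $C^{-1}\min\{1,(d/(n^2b))^\gamma\}$.*

Every such local estimator loses the rate $n^{-\gamma}$ once $d/(nb)\to\infty$. By Proposition 2.1, the estimator (2.3) keeps it up to $d\asymp d_n^*$.

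## 4. Hysteresis and exact constants

In this section $d=o(d_n^*)$, and we need a precise bound on the variance.

**Assumption 4.1.** Uniformly over the blocks of Section 2.2, the covariance matrix of the sum of the errors in a block has largest eigenvalue at most $(\sigma^2+o(1))\ell^2$.

Thus $\sigma^2$ bounds the long-run variance over all times and directions. The Gaussian model satisfies this assumption.

Let $\psi$ minimize $\|f\|_2$ among real functions on $\mathbb R$ with $[f]_\beta\le1$ and $f(0)=1$. The minimizer exists and has compact support; see Donoho (1994), Leonov (1999) and Dümbgen and Spokoiny (2001). For $\beta\le1$ it is $(1-|x|^\beta)_+$. It satisfies the optimal recovery inequality
$$\Big|\int\psi(x)\{f(x)-f(0)\}\,dx\Big|\le\int\psi-\|\psi\|_2^2\qquad\text{whenever }[f]_\beta\le1, \tag{4.1}$$
whose short derivation is recalled in Section 6.3. Applying (4.1) to polynomials shows that $\int\psi>0$ and $\int x^q\psi=0$ for $1\le q\le p$.

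For $\theta\in\{1,2\}$ define
$$\rho_n^{(\theta)}=(\theta L)^{\frac1{2\beta+1}}\Big(\frac{2\sigma^2\log n}{(2\beta+1)\|\psi\|_2^2\,n}\Big)^{\gamma}.$$
Write $\rho=\rho_n^{(\theta)}$ and set
$$h=\Big(\frac{\rho}{\theta L}\Big)^{1/\beta},\qquad b_n=Lh^\beta\Big(1-\frac{\|\psi\|_2^2}{\int\psi}\Big),\qquad s_n=\rho\,\frac{\|\psi\|_2^2}{\int\psi}. \tag{4.2}$$
Then $\rho=\theta b_n+s_n$. Here $b_n$ is the maximal bias of a smoother with kernel $\psi/\!\int\psi$, and $s_n$ bounds the maximum of its noise. A uniform confidence band would give the separation $2b_n+2s_n$. The following procedure pays for $s_n$ only once.

**Algorithm 4.1.** Fix $\delta\in(0,1)$. Take $\theta=1$ if $\beta\le1$, and $\theta=2$ otherwise. Use Section 2.2 with $z=\Lambda$ and with $h$ from (4.2).

(1) Choose a constant $\iota>0$ so small that local polynomial fits with bandwidth $\iota h$ have bias at most $\delta\rho/16$ on $\mathcal H(L)$. Let $\tilde g$ be the statistic (2.3) with these fits at the finest level $I$.

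(2) Call $t$ *interior* if $t+hx\in[0,1]$ for all $x\in[-1,1]\cup\operatorname{supp}\psi$. Define $\hat g$ like $\tilde g$, except that at interior points the finest weights are
$$w^A_{I,i}(t)=\frac{2}{nh\int\psi}\,\big(\psi+\pi\mathbf 1_{[-1,1]}\big)\Big(\frac{i/n-t}h\Big),\qquad i\in A,$$
and likewise for $B$. The polynomial $\pi$ of degree $p$ is chosen so that polynomials of degree $p$ are reproduced exactly. Its coefficients tend to zero uniformly, because the moments of $\psi$ vanish.

(3) Put $\hat D=\sqrt{\hat g_+}$, $\tilde D=\sqrt{\tilde g_+}$, $c_1=c+\delta\rho$ and $c_2=c_1+(1+2\delta)\rho$. A knot signals

- *up* if $\hat D>c_2-b_n-\delta\rho$ and $\tilde D>(c_1+c_2)/2$;
- *down* if $\hat D<c_1+b_n+\delta\rho$ and $\tilde D\le(c_1+c_2)/2$.

(4) Call a knot *high* if the most recent signal at or before it is up, and *low* otherwise. Let $T^*$ be the proportion of high knots. Reject $H_0$ if $T^*>\Delta$.

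**Theorem 4.1.**

*(a) Let Assumptions 2.1 and 4.1 hold and $d=o(d_n^*)$. With $\theta$ as in Algorithm 4.1,*
$$\inf_{\mu\in\mathcal H(L)}\mathbb P\big(T_{c+(1+4\delta)\rho_n^{(\theta)}}\le T^*\le T_c\big)\to1.$$

*(b) Consider the Gaussian model with $L\ge L_0c$ and any $d$. For every $\delta\in(0,1)$ we have $R_n((1-\delta)\rho_n^{(1)})\to1$. If $\beta>2$, then also $R_n((1-\delta)\rho_n^{(2)})\to1$.*

Under these conditions the exact separation is therefore $\rho_n^{(1)}$ for $\beta\le1$ and $\rho_n^{(2)}$ for $\beta>2$. For $\beta\le1$ it equals
$$\Big(\frac{(\beta+1)L^{1/\beta}}{2\beta^2}\,\frac{\sigma^2\log n}{n}\Big)^\gamma .$$
For $1<\beta\le2$ the two bounds differ by the factor $2^{1/(2\beta+1)}<1.26$.

## 5. Further discussion

The statistics $\check T$ and $T^*$ do not depend on $\Delta$, so they are lower confidence bounds for $T_c$. Since $\Delta=0$ is allowed, Theorems 3.1 and 4.1 also cover the hypothesis $\sup_t\|\mu(t)-\mu(0)\|\le c$. Adding a duration requirement to this hypothesis changes neither the minimax rate nor, where we have determined it, the constant.

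The procedures use $\beta$ and $d$, and the tests also use $L$ and the noise constants. Assumption 2.1 requires lighter tails than the four moments assumed by Dette and Wu, although it requires no smoothness of the filter in time. We do not derive limit distributions. The exact constant remains open for $1<\beta\le2$ and for $d\gtrsim d_n^*$.

## 6. Proofs of main results

### 6.1 Proof of Proposition 2.1 and of the upper bounds in Section 3

*Step 1: reduction to independent blocks.* Let $\varepsilon_i^{(k)}=\mathbb E(\varepsilon_i\mid\eta_i,\dots,\eta_{i-k})$ and $\varepsilon_i^{(-1)}=0$. Then
$$\varepsilon_i^{(k)}-\varepsilon_i^{(k-1)}=\mathbb E(\varepsilon_i-\varepsilon_i^{[k]}\mid\eta_i,\dots,\eta_{i-k}).$$
These differences are centered, and they satisfy the bound (2.1) by Jensen's inequality. They are independent along each residue class of $i$ modulo $k+1$. Summing over the classes and over $k$, and using $\sum_k\sqrt{k+1}\,\chi^k<\infty$, gives
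$$\mathbb E\exp\Big(\sum_i\langle x_i,\varepsilon_i^{(\ell)}\rangle\Big)\le\exp\Big(C\sum_ix_i^T\Sigma x_i\Big). \tag{6.1}$$
Similarly, $\mathbb E\|\varepsilon_i\|^2\le Cn^K$ and $\mathbb E\|\varepsilon_i-\varepsilon_i^{(\ell)}\|^2\le Cn^K\chi^{2\ell}$. The last bound is smaller than every power of $1/n$.

The weights of each $U_j$ sum to zero. So $\hat g(t)$ is a quadratic form in the vectors $\nu(i/n)+\varepsilon_i$, and its coefficients have absolute sum $O(\log^2n)$. On an event $\mathcal A_n$ of probability $1-O(1/n)$, replacing $\varepsilon_i$ by $\varepsilon_i^{(\ell)}$ therefore changes $\hat g$ by at most $1/n$, uniformly in $t$.

We make this replacement in all proofs of upper bounds. Errors in different blocks are then independent. We call $(\sum_i\|x_i\|^2)^{1/2}$ the *size* of the linear form in (6.1).

*Step 2: bias and linear part.* Fix a knot $t$, and let $a_j^A\in\mathbb R^n$ be the weight vector of $U_j^A(t)$. By (W) and Taylor's formula,
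$$\|a_j^A\|_1\le C,\quad\|a_j^A\|_\infty\le C2^j/n,\quad\|\mathbb ES_j^A-\nu(t)\|+\|\mathbb EU_j^A\|\le C2^{-j\beta}.$$
The same holds for $B$. Write $\hat g(t)=\mathsf M+\mathsf L+\mathsf Q$, where the terms have degree $0$, $1$ and $2$ in the errors. First,
$$|\mathsf M-\langle\mathbb ES_I^A,\mathbb ES_I^B\rangle|\le C\sum_{j+k>J}2^{-(j+k)\beta}\le C\Lambda H^\beta. \tag{6.2}$$
Hence $|\mathsf M-g(t)|\le C(h^\beta+\Lambda H^\beta)$. Next,
$$\mathsf L=\sum_{j\le I}\langle U_j^A-\mathbb EU_j^A,\mathbb ES^B_{(J-j)\wedge I}\rangle+\sum_{j\le I}\langle U_j^B-\mathbb EU_j^B,\mathbb ES^A_{(J-j)\wedge I}\rangle. \tag{6.3}$$
This form has size at most $C\sum_{j\le I}(2^j/n)^{1/2}\le C(nh)^{-1/2}$. By (6.1), with probability at least $1-2e^{-yz}$,
$$|\mathsf L|\le C\sqrt{yz/(nh)}\le Cyh^\beta.$$

*Step 3: quadratic part.* We have $\mathsf Q=\sum_{i\in A,i'\in B}W_{ii'}\langle\varepsilon_i,\varepsilon_{i'}\rangle$ with $W=\sum a_j^A(a_k^B)^T$, summed over the pairs in (2.3).

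Since $|\langle a_j^A,a_k^A\rangle|\le C2^{j\wedge k}/n$, the vectors $(n2^{-j})^{1/2}a_j^A$ have inner products at most $C2^{-|j-k|/2}$ in absolute value. The matrix with these columns thus has bounded operator norm, and the same holds for $B$. Up to constants, the Frobenius and operator norms of $W$ are therefore bounded by those of the matrix $(n^{-1}2^{(j+k)/2}\mathbf 1\{j+k\le J\})_{j,k}$. Summing its squared entries, and bounding its row and column sums, gives
$$\|W\|_F\le C\sqrt J\,2^{J/2}/n,\qquad\|W\|_{\rm op}\le C2^{J/2}/n.$$

The errors in $A$ and in $B$ are independent. Apply (6.1) conditionally, first to one set and then to the other. This bounds $\mathbb Ee^{x\mathsf Q}$ by the same expectation for independent $\mathcal N(0,2C\Sigma)$ errors. That expectation equals $\prod_k(1-x^2\varsigma_k^2)^{-1/2}$, where the $\varsigma_k$ are the singular values of $2C\,W\otimes\Sigma$. It is at most $\exp(x^2\sum_k\varsigma_k^2)$ when $|x|\max_k\varsigma_k\le1/2$. By Chernoff's bound, with probability at least $1-2e^{-yz}$,
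$$|\mathsf Q|\le C\,\frac{2^{J/2}}{n}\big(\sqrt{Jd\,yz}+yz\big)\le Cy\Lambda H^\beta. \tag{6.4}$$
The last step uses (2.2), $z\le\Lambda$ and $d\ge1$.

As $h^\beta+\Lambda H^\beta\le Cz^\gamma r_n$, this proves (2.4). Since $\log N\le C\Lambda$, a union bound over the knots with a large fixed $y$ proves the uniform statement. $\square$

*Proof of Theorem 3.1(a).* Suppose $\sup|\hat g-g|\le C_0\rho_n$. Then $\hat g>c^2+C_0\rho_n$ implies $D>c$. Conversely, $D>c+C_0\rho_n/c$ implies $g>c^2+2C_0\rho_n$, and hence $\hat g>c^2+C_0\rho_n$. $\square$

*Proof of Theorem 3.2(a).* A point $t$ can be misclassified only if $|\hat g(t)-g(t)|\ge c|D(t)-c|$. Split $[0,1]$ according to the size of $|D-c|/r_n$ and apply (2.4) and (3.1):
$$\mathbb E|\hat T_c-T_c|\le\frac Cn+\sum_{y=0}^\infty4e^{-y}\,\lambda\{|D-c|\le C(y+1)r_n\}\le Cr_n^{1/(v+1)}.\qquad\square$$

### 6.2 Proof of the lower bounds in Section 3

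By rescaling we take $\sigma=1$. Let $\tau_1=1\ge\tau_2\ge\dots$ be the eigenvalues of $\Sigma$. We work in an eigenbasis with first vector $e_0$.

A *random direction* is a vector $e$ with coordinates $\pm\tau_i/\sqrt d$, where the signs are independent and fair. It satisfies $\|e\|=1$ and $|\langle e,e_0\rangle|=d^{-1/2}$. For an independent copy $e'$, Hoeffding's inequality and $\sum\tau_i^4\le d$ give
$$\mathbb P\big(|\langle e,e'\rangle|>d^{-1/2}\log n\big)\le2e^{-(\log n)^2/2}. \tag{6.5}$$

**Lemma 6.1.** *Let $P_0$ be the law of $(ae+Z,\ a'e'+Z')$, where $Z,Z'\sim\mathcal N(0,\Sigma)$ and all four random vectors are independent. Let $P_\pm$ be the law obtained with $e'=\pm e$. Then*
$$\mathbb E_0(dP_\pm/dP_0)^2\le\exp(4a^2a'^2/d).$$

*Proof.* Discard the coordinates with $\tau_i=0$ and divide the others by $\sqrt{\tau_i}$. The resulting pairs $(y_i,y_i')$ are independent. Given the signs, they have unit variances and means $\pm\alpha_i$ and $\pm\alpha_i'$, where $\alpha_i=a\sqrt{\tau_i/d}$ and $\alpha_i'=a'\sqrt{\tau_i/d}$. The likelihood ratio of one pair is
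$$\frac{\cosh(\alpha_iy_i\pm\alpha_i'y_i')}{\cosh(\alpha_iy_i)\cosh(\alpha_i'y_i')}=1\pm\tanh(\alpha_iy_i)\tanh(\alpha_i'y_i').$$
Under $P_0$ the two factors are independent and centered, and
$$\mathbb E\tanh^2(\alpha_iy_i)\le\min\{1,\alpha_i^2(1+\alpha_i^2)\}\le2\alpha_i^2.$$
The second moment is thus at most $\prod_i(1+4\alpha_i^2\alpha_i'^2)$. Finally, $\sum_i\alpha_i^2\alpha_i'^2=a^2a'^2/d$. $\square$

We also use a *simulation principle*. Suppose $X_i=\mu_0(i/n)+\sum_k\Phi_{ik}\vartheta_k+\varepsilon_i$, where $\mu_0$ and $\Phi$ are known and $\|\Phi\|_{\rm op}\le1$. Then the data can be generated from independent observations $Y_k\sim\mathcal N(\vartheta_k,\Sigma)$. Indeed, add to $\mu_0+\Phi Y$ independent Gaussian noise with covariance $(\mathrm{Id}-\Phi\Phi^T)\otimes\Sigma$. So it suffices to bound total variation distances for $Y$.

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

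**Clusters.** Suppose $d_n^*\le d=o(n^2)$ and take $J$ from (2.2). Let $\mathcal J=\{j\in\mathbb N:J/3\le j<J/2\}$ and $\mathcal K=\mathcal J\cup(J-\mathcal J)$. For a small constant $\kappa>0$, a *cluster* with center $t_0$ is the random function
$$V(t)=\kappa\sum_{k\in\mathcal K}2^{-k\beta}\phi(2^k(t-t_0))\,e_k .$$
It is *unmatched* if the $e_k$ are independent random directions. It is *matched* if the $e_j$, $j\in\mathcal J$, are independent random directions and $e_{J-j}=e_j$. Put
$$q(t)=\kappa^2\sum_{k\in\mathcal K}2^{-2k\beta}\phi^2(2^k(t-t_0)),\qquad\omega=2\kappa^2|\mathcal J|\,2^{-J\beta}.$$
Because $d\ge d_n^*$, we have $\omega\asymp z^\gamma r_n\ge n^{-\gamma}$. When several clusters are used, they are independent and have disjoint supports, and $V$ and $q$ denote the sums over the clusters.

**Lemma 6.2.**

*(i) $V$ and $qe_0$ belong to $\mathcal H(C\kappa)$, and $\sup q^2=o(\omega)$.*

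*(ii) With probability tending to one, the following hold uniformly. Everywhere, $\langle V,e_0\rangle=o(\omega)$. On unmatched clusters, $\|V\|^2=q+o(\omega)$. Within distance $2^{-2J/3-1}$ of the center of a matched cluster, $\|V\|^2=q+\omega+o(\omega)$.*

*(iii) Let $\mu=\mu_0+V$ with known $\mu_0$ and $R$ clusters. Under one prior all clusters are unmatched. Under another, exactly one uniformly chosen cluster is matched. The squared total variation distance between the two laws of the data is at most $(e^{C\kappa^4z}-1)/R$, where $C$ does not depend on $\kappa$.*

*Proof.* (i) The derivatives of orders $1,\dots,p$ are bounded by geometric series. If $\beta$ is not an integer, then
$$\|V^{(p)}(s)-V^{(p)}(t)\|\le C\kappa\sum_k2^{-k(\beta-p)}\min\{1,2^k|s-t|\}\le C\kappa|s-t|^{\beta-p}.$$
If $\beta$ is an integer, the derivative of order $\beta$ of the $k$th term is bounded by $C\kappa$. It vanishes unless $2^{-k-1}<|t-t_0|<2^{-k}$, and these sets are disjoint. The same argument applies to $q$. Finally, $q^2=O(2^{-4J\beta/3})=o(\omega)$.

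(ii) Expand $\|V\|^2$. The squares give $q$. Near the center of a matched cluster all cut-off functions equal $1$, so the matched pairs give $\omega$. By (6.5) and a union bound, all other terms together are $O(d^{-1/2}\log n)$, and so is $\langle V,e_0\rangle$. This is $o(\omega)$, because $d\ge d_n^*$ and $\gamma<1/2$.

(iii) We have $2^J\le n$. Within a cluster, the vectors $((2^k/n)^{1/2}\phi(2^k(i/n-t_0)))_{i\le n}$ therefore have inner products at most $3\cdot2^{-|k-k'|/2}$. Across clusters they are orthogonal. The matrix with these columns has operator norm at most $5$.

By the simulation principle we may thus observe, for each cluster and each $k$, the vector $a_ke_k+Z_k$ with $a_k=5\kappa\sqrt n\,2^{-k(\beta+1/2)}$. By (2.2),
$$a_j^2a_{J-j}^2/d\le625\,\kappa^4z/\Lambda.$$
By Lemma 6.1 and $|\mathcal J|\le C\Lambda$, the likelihood ratio of a matched to an unmatched cluster has second moment at most $e^{C\kappa^4z}$. The overall likelihood ratio is the average of $R$ independent ratios of this kind, so its variance is at most $(e^{C\kappa^4z}-1)/R$. $\square$

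**A base trend.** Let $t^*=1-\Delta$. Fix a smooth nondecreasing $\zeta$ with $\zeta(0)=0$ and $\zeta=1$ on $[t^*/2,1]$. Choose $L_0$ so that $2c\zeta e_0\in\mathcal H(L/4)$ whenever $L\ge L_0c$. Choose $\kappa_0>0$ so that $\kappa_0(t-t^*)_+^\beta e_0\in\mathcal H(L/4)$. For $0<c'\le c$ put
$$f_{c'}(t)=c'\zeta(t)+\kappa_0(t-t^*)_+^\beta .$$
Then $f_{c'}e_0\in\mathcal H(L/2)$, $0\le f_{c'}\le c'$ on $[0,t^*]$, and
$$\lambda\{t\in[t^*,1]:f_{c'}(t)>c'+x\}\ge\Delta-(x/\kappa_0)^{1/\beta}\qquad(x>0). \tag{6.6}$$

*Proof of Theorem 3.1(b).* By passing to subsequences we may treat the two ranges of $d$ separately. If $d<d_n^*$, then $\rho_n\asymp(\log n/n)^\gamma$ and the claim follows from Theorem 4.1(b), which is proved in Section 6.4.

Let $d\ge d_n^*$ and $z=\Lambda$. Place $R\asymp2^{J/3}$ clusters in $[0.6t^*,0.9t^*]$. Put $c'=(c^2-\omega/2)^{1/2}$ and
$$\mu=\Big(f_{c'}-\frac q{2c'}\Big)e_0+V .$$
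For small $\kappa$ this function is in $\mathcal H(L)$, and $\mu(0)=0$. Work on the event of Lemma 6.2(ii). On the supports of the clusters,
$$g=c'^2-q+\|V\|^2+o(\omega).$$

If all clusters are unmatched, then $g<c^2$ on $[0,t^*]$, and so $T_c\le\Delta$.

If one cluster is matched, then $g=c^2+\omega/2+o(\omega)$ on an interval of length $2^{-2J/3}$. With $\rho=\omega/(8c)\asymp\rho_n$, inequality (6.6) gives
$$T_{c+\rho}\ge\Delta-C\omega^{1/\beta}+2^{-2J/3}>\Delta,$$
since $\omega^{1/\beta}=O(J^{1/\beta}2^{-J})$.

Finally, $\log R\asymp\Lambda$. For small $\kappa$, the total variation distance in Lemma 6.2(iii) therefore tends to zero. Hence $R_n(\rho)\to1$. $\square$

*Proof of Theorem 3.1(c).* Compare $\mu=0$ with $\mu=2c\zeta e$ for a random direction $e$. The latter has $T_{c+\rho}\ge1-t^*/2>\Delta$. Let $a^2=4c^2\sum_i\zeta(i/n)^2\le4c^2n$. The second moment of the likelihood ratio is
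$$\prod_i\cosh(a^2\tau_i/d)\le\exp(a^4/(2d)).$$
It is bounded, so the sum of the error probabilities stays away from zero. $\square$

*Proof of Theorem 3.2(b).* We take $\mu=fe_0+V$ with $f(t)=c'\{1-(1-2t)^{v+1}\}\ge0$, and use two priors for $V$.

- If $d\ge d_n^*$, let $z=1$ and let $V$ be one cluster centered at $0$, unmatched under the first prior and matched under the second. Put $c'=(c^2-q(0))^{1/2}$.
- If $d<d_n^*$, let $V=0$ under the first prior and $V=-\kappa n^{-\gamma}\phi(n^{1/(2\beta+1)}t)\,e_0$ under the second. Put $c'=c$.

For small $\kappa$, the two laws of the data are within total variation distance $1/2$. In the first case this is Lemma 6.2(iii). In the second, the Kullback–Leibler divergence is $O(\kappa^2)$. Also $\mu\in\mathcal H(L)$ if $L/c$ is large.

On the support of $V$ we have $D=o(1)$. Elsewhere, with $u=\langle V(0),e_0\rangle$,
$$D^2=(f-u)^2+\|V(0)\|^2-u^2,$$
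and $\|V(0)\|=o(1)$. For $x\le c/4$, the condition $|D-c|\le x$ therefore confines $f$ to an interval of length at most $4x$. The corresponding set of times has measure at most $(4x/c')^{1/(v+1)}$. Hence $\mu\in\mathcal H_v$ if $C_v$ is large.

Moreover, $T_c=\lambda\{f>y\}$ with $y=u+(c^2-\|V(0)\|^2+u^2)^{1/2}$. With probability tending to one, $y=c'+o(r_n)$ under the first prior and $y\le c'-r_n/C$ under the second. So $T_c-\lambda\{f>c'\}$ is $o(r_n^{1/(v+1)})$ under the first prior and at least $r_n^{1/(v+1)}/C$ under the second. Le Cam's argument completes the proof. $\square$

*Proof of Proposition 3.1.* Let $h=\min\{1/2,(d/(n^2b))^{1/(2\beta+1)}\}$, so that $nh\ge1$. For a random direction $e$ and small $\kappa$, put
$$\mu_\pm(t)=\kappa\{\phi(2(t-1))\pm h^\beta\phi((t-1)/h)\}\,e\in\mathcal H(L).$$
On the usable indices, the two scalar summands have squared Euclidean norms at most $2\kappa^2nb$ and $2\kappa^2nh^{2\beta+1}$. Their product is at most $4\kappa^4d$. A matrix with two unit columns has norm at most $\sqrt2$. By the simulation principle and Lemma 6.1, both laws are within total variation distance $C\kappa^2$ of a common law. The values $g(1)=\kappa^2(1\pm h^\beta)^2$ differ by $4\kappa^2h^\beta$, which proves the claim. $\square$

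### 6.3 Proof of Theorem 4.1(a)

We first recall why (4.1) holds. Minimality of $\psi$ gives $\int\psi f\ge\|\psi\|_2^2$ for all $f\in L^2$ with $[f]_\beta\le1$ and $f(0)=1$. For such an $f$ outside $L^2$, continue it by its Taylor polynomials outside an interval containing $\operatorname{supp}\psi$, and multiply by $\phi(\cdot/R)$. The seminorm increases by $O(R^{p-\beta})$, which a dilation tending to the identity removes. So the inequality holds for these $f$ as well. Applying it to $1\pm(f-f(0))$ gives (4.1).

All estimates below are uniform in $\mu$. The modified weights satisfy (W), and $h$ has the order prescribed in (2.2), so Section 6.1 applies to $\hat g$ and $\tilde g$. The condition $d=o(d_n^*)$ gives $\rho_n\asymp\rho$, $\Lambda H^\beta=o(\rho)$ and $J-I\to\infty$. Since $\rho\asymp(\log n/(nh))^{1/2}$, inequality (6.1) has the following consequence.

**(M)** The maximum of $n^{O(1)}$ linear forms of size $o((nh)^{-1/2})$ is $o_P(\rho)$. So is the maximum of $O(\log n)$ linear forms of size $O((nh)^{-1/2})$.

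*Step 1: reduction to a scalar smoother.* Consider knots with $D(t)\ge c/2$. Let $u(t)=\nu(t)/D(t)$ and $\bar w_i=(w^A_{I,i}+w^B_{I,i})/2$. Define
$$\xi(t)=\sum_i\bar w_i(t)\langle u(t),\varepsilon_i\rangle,\qquad b(t)=\sum_i\bar w_i(t)\langle u(t),\nu(i/n)-\nu(t)\rangle ,$$
except that $b(t)=0$ at knots that are not interior. Define $\tilde\xi$ in the same way from the weights of $\tilde g$. At knots with $D<c/2$ put $\xi=\tilde\xi=0$.

By (6.2) and (6.4), the truncation bias and $\mathsf Q$ are uniformly $o_P(\rho)$. Replacing each $\mathbb ES_{(J-j)\wedge I}$ in (6.3) by $\nu(t)$ changes $\mathsf L$ by a form of size
$$O\big(2^{-\beta((J-I)\wedge I)}(nh)^{-1/2}\big)=o((nh)^{-1/2}).$$
This change is negligible by (M). The noise from the reference point is $\sum_i\bar w_i(0)\langle\nu(t),\varepsilon_i\rangle$. It is also uniformly $o_P(\rho)$: apply (M) to its values on a grid of mesh $1/J$, and to the differences from these values.

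Therefore $\hat g=D^2+2D(b+\xi)$, up to $o_P(\rho)$ and up to $2D$ times the bias of at most two fits with bandwidth $\iota h$. Taking square roots shows that, with probability tending to one,
$$|\hat D-D-b-\xi|\le\delta\rho/4,\qquad|\tilde D-D-\tilde\xi|\le\delta\rho/4 \tag{6.7}$$
at all knots with $D\ge c/2$.

At an interior knot, the function $x\mapsto\langle u(t),\mu(t+hx)\rangle/(Lh^\beta)$ has seminorm at most $1$. After subtracting their Taylor polynomials at $0$, these functions are bounded and equicontinuous. Their Riemann sums thus converge uniformly, and (4.1) gives
$$|b(t)|\le b_n+o(\rho). \tag{6.8}$$
If $\beta\le1$, then $\psi\ge0$, and $\langle u(t),\nu(s)\rangle=D(s)+O(h^{2\beta})$ for $|s-t|\le h$. In that case also
$$\min_{|s-t|\le h}D(s)-o(\rho)\le D(t)+b(t)\le\max_{|s-t|\le h}D(s)+o(\rho). \tag{6.9}$$

*Step 2: the maximum of the noise.* We show that, with probability tending to one,
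$$\max_t|\xi(t)|\le s_n+\delta\rho/2. \tag{6.10}$$
Take two knots with $D\ge c/2$ within distance $h/J$, both interior or both not. The difference of their forms $\xi$ has size $o((nh)^{-1/2})$. By (M), it is enough to consider $O(J/h)=n^{1/(2\beta+1)+o(1)}$ representatives. Only $O(J)$ of them are not interior, and these are negligible by (M).

At an interior knot, the weights are constant on each block up to $o(1/(nh))$. Assumption 4.1 and (4.2) give
$$\operatorname{Var}\xi(t)\le(1+o(1))\frac{\sigma^2\|\psi\|_2^2}{nh(\int\psi)^2}=(1+o(1))\frac{(2\beta+1)s_n^2}{2\log n}.$$
The contributions of the blocks are independent, with sub-Gaussian norm $O(\ell/(nh))$. For $x=O(\rho nh)$ we have $x\ell/(nh)\to0$. Expanding each factor of the moment generating function to second order yields
$$\log\mathbb Ee^{x\xi(t)}\le\tfrac12x^2\operatorname{Var}\xi(t)+o(\log n).$$
Hence
$$\mathbb P\big(|\xi(t)|>(1+\delta/4)s_n\big)\le n^{-(1+\delta/4)^2/(2\beta+1)+o(1)}.$$
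A union bound and $s_n\le\rho$ prove (6.10).

*Step 3: good knots are dense.* Call a knot *good* if $|\xi|$ and $|\tilde\xi|$ are at most $\delta\rho/2$, and *bad* otherwise. By (6.1), the probability that a given knot is bad tends to zero uniformly.

Take $2k$ knots with disjoint smoothing windows. If all are bad, then some signed sum of $k$ values of $\xi$, or of $k$ values of $\tilde\xi$, exceeds $k\delta\rho/2$. Each such sum has size at most $C(k/(nh))^{1/2}$. For a large fixed $k$, the event has probability $O(n^{-2})$.

Apply this to $O(1/h)$ consecutive intervals. It follows that, for some constant $M$ and with probability tending to one,
$$\text{every subinterval of }[0,1]\text{ of length }Mh\text{ contains a good knot.} \tag{6.11}$$

*Step 4: the signals.* Work on the event where (6.7), (6.10) and (6.11) hold and $\sup(|\hat g-g|+|\tilde g-g|)\le C\rho$. Recall that $c_2-c_1=\theta b_n+s_n+2\delta\rho$. From (6.7)–(6.10) we obtain three facts.

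- **(S1)** A good knot signals down if $D\le c_1$, and up if $D\ge c_2$.
- **(S2)** For $\theta=2$, there is no up signal where $D\le c_1$, and no down signal where $D\ge c_2$. For $\theta=1$, the same holds at $t$ if the inequality is satisfied throughout $[t-h,t+h]\cap[0,1]$.
- **(S3)** For a constant $C_1$, every knot with $D\le c-C_1\rho$ signals down, and every knot with $D\ge c+C_1\rho$ signals up.

*Step 5: errors are offset by the time spent between the levels.* Put $c_0=c+\delta\rho/2$, and let $\mathcal Z$ be the set of knots with $c_0<D\le c_1$. For a large constant $C_2$, let $\mathcal F$ be the set of knots $t$ with $D(t)\le c_0$ for which there is a point $t'$ such that
$$D(t')=c_1,\qquad|t-t'|\le(M+1)h,\qquad|D-c|\le C_2\rho\ \text{ between }t\text{ and }t'. \tag{6.12}$$
Both sets are deterministic.

We claim that every high knot $t$ with $D(t)\le c_0$ lies in $\mathcal F$.

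For $\theta=1$, fact (S3) shows that $t>(M+1)h$. If $D\le c_1$ throughout $[t-(M+1)h,t+h]\cap[0,1]$, then $[t-Mh,t]$ would contain a down signal and no up signal, and $t$ would be low. So a point $t'$ with the first two properties in (6.12) exists. The third follows from Hölder continuity.

For $\theta=2$, let $t'$ be the last point before $t$ with $D(t')=c_1$. It exists by (S2). There is no up signal in $(t',t]$, and therefore no down signal either, because $t$ is high. Now (S1) and (6.11) give $t-t'\le Mh$, and (S3) gives the third property. This proves the claim.

Next we show that $|\mathcal F|\le C|\mathcal Z|$. For $t,t'$ as in (6.12), consider
$$x\mapsto\{g(t+x(t'-t))-c^2\}/\rho,\qquad x\in[0,1].$$
These functions are uniformly bounded and have uniformly bounded seminorm $[\cdot]_\beta$, so they are equicontinuous. A passage of $D$ from $c_0$ to $c_1$ therefore takes at least a fixed fraction of the interval between $t$ and $t'$. It contains many knots, since $D$ varies by $o(\rho)$ on a cell. Thus a fixed fraction of the knots in this interval belongs to $\mathcal Z$. The intervals cover $\mathcal F$, and some subfamily with the same union covers no point more than twice. This gives $|\mathcal F|\le C|\mathcal Z|$.

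By Markov's inequality and Step 3, with probability tending to one there are at most $|\mathcal Z|$ bad knots in $\mathcal F\cup\mathcal Z$. This is trivially true if $\mathcal Z$ is empty. By (S1) and the claim, every high knot with $D\le c_1$ is one of these bad knots. Counting knots, we get
$$NT^*\le\#\{D>c_1\}+|\mathcal Z|=\#\{D>c_0\}\le NT_c.$$
The last step holds because $D>c$ on the whole cell of a knot with $D>c_0$.

For the other inequality, exchange up with down and high with low, and replace $(c_1,c_0)$ by $(c_2,c_2+\delta\rho/2)$. In the case $\theta=2$, the point $t'$ now exists because $D(0)=0$. The same argument shows that the number of low knots is at most $\#\{D<c_2+\delta\rho/2\}$, with probability tending to one. Hence $T^*\ge T_{c_2+\delta\rho}=T_{c+(1+4\delta)\rho}$. $\square$

### 6.4 Proof of Theorem 4.1(b)

Let $\theta=1$, or let $\theta=2$ and $\beta>2$. Take $\rho$ and $h$ from (4.2), and put $L'=(1-\delta/2)L$. We first construct compactly supported functions $G_0,G_1$, not depending on $n$, with
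$$[G_0]_\beta,[G_1]_\beta\le L,\qquad G_1-G_0=\theta L'\psi,\qquad\max G_1-\max G_0>(1-\delta)\theta L. \tag{6.13}$$

For $\theta=1$ take $G_0=0$ and $G_1=L'\psi$.

For $\theta=2$ let $\Gamma(x)=\kappa M^\beta\Gamma_0(x/M)$, where $\Gamma_0$ is smooth, $\Gamma_0(0)=1$ and $0\le\Gamma_0(x)\le(1-x^2)_+$. The seminorm of $\Gamma$ does not depend on $M$, and it is at most $L-L'$ for small $\kappa$. Put $G_0=\Gamma-L'\psi$ and $G_1=\Gamma+L'\psi$. Since $\beta>2$, as $M\to\infty$,
$$\max G_0-\Gamma(0)\le\max_x\big\{-\kappa M^{\beta-2}\min(x^2,M^2)-L'\psi(x)\big\}\to-L'.$$
Also $G_1(0)=\Gamma(0)+L'$. So (6.13) holds for a large fixed $M$.

Choose centers $t_l$ with spacing $M_1h$ in $[0.6t^*,0.9t^*]$. Put $c'=c-h^\beta\max G_0$ and
$$\mu(t)=\Big\{f_{c'}(t)+h^\beta\sum_lG_{\vartheta_l}\big((t-t_l)/h\big)\Big\}e_0,\qquad\vartheta_l\in\{0,1\}.$$
For a large constant $M_1$, the bumps have disjoint supports and their sum has seminorm at most $L$. Its derivatives up to order $p$ tend to zero. Its support has a fixed positive distance from the region where $f_{c'}$ is not constant. Hence $\mu\in\mathcal H(L)$ for large $n$.

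If all $\vartheta_l=0$, then $D\le c$ on $[0,t^*]$, and so $T_c\le\Delta$.

For the alternative, split the centers into $M_2$ groups of size $R\asymp1/h$. In each group, independently, set $\vartheta_l=1$ at one uniformly chosen center. By (6.13), each chosen center contributes a length of at least $h/C$ to the set $\{D>c+(1-\delta)\rho\}$. By (6.6),
$$T_{c+(1-\delta)\rho}\ge\Delta-Ch+M_2h/C>\Delta$$
for a large fixed $M_2$.

The likelihood ratio is a product over the $M_2$ groups. Under the null hypothesis, each factor $\bar{\mathcal L}$ is the average of $R$ independent variables $\exp(a_lZ_l-a_l^2/2)$ with standard normal $Z_l$. Here
$$a_l^2=(1+o(1))\,\sigma^{-2}(\theta L')^2\|\psi\|_2^2\,nh^{2\beta+1}\le2(1-\delta/2)\log R.$$
For independent centered variables and $1\le r\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum Y_l|^r\le2\sum\mathbb E|Y_l|^r$. It gives
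$$\mathbb E|\bar{\mathcal L}-1|^r\le8R^{1-r}\max_le^{r(r-1)a_l^2/2}.$$
This tends to zero if $r>1$ and $r(1-\delta/2)<1$. The total variation distance between the null distribution and the mixture therefore tends to zero. $\square$

## References

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* 6, 311–329.

Bastian, P. and Dette, H. (2024). Gradual changes in functional time series. arXiv:2407.07996.

Bastian, P. and Dette, H. (2025). Multiscale detection of practically significant changes in a gradually varying time series. arXiv:2504.15872.

Bücher, A., Dette, H. and Heinrichs, F. (2021). Are deviations in a gradually varying mean relevant? A testing approach based on sup-norm estimators. *Ann. Statist.* 49, 3583–3617.

Canny, J. (1986). A computational approach to edge detection. *IEEE Trans. Pattern Anal. Mach. Intell.* 8, 679–698.

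Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38, 808–835.

Dette, H. and Wied, D. (2016). Detecting relevant changes in time series models. *J. R. Stat. Soc. Ser. B* 78, 371–394.

Dette, H. and Wu, W. (2019). Detecting relevant changes in the mean of nonstationary processes – a mass excess approach. *Ann. Statist.* 47, 3578–3608. arXiv:1801.09874.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99, 145–170.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 124–152.

Heinrichs, F. (2026). Testing for stable intervals in non-stationary time series. arXiv:2608.24194.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38, 737–743.

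Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.* 6, 91–122.

Leonov, S. L. (1999). Remarks on extremal problems in nonparametric curve estimation. *Statist. Probab. Lett.* 43, 169–178.

Lepski, O. V. and Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* 117, 17–48.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49, 1081–1112.

Neumann, M. H. and von Sachs, R. (1997). Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. *Ann. Statist.* 25, 38–76.

Quanz, P. and Dette, H. (2025). Practically significant change points in high dimension – measuring signal strength pro active component. arXiv:2508.21520.

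Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Schwab, C. and Todor, R. A. (2003). Sparse finite elements for elliptic problems with stochastic loading. *Numer. Math.* 95, 707–734.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4, 240–243.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.
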